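\documentclass{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,booktabs,parskip,natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\bibpunct{(}{)}{;}{a}{,}{,}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}[section]
\newtheorem{question}{Question}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ball}{\mathbb{B}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\ws}{w^{\star}}
\newcommand{\CPI}{\mathsf{C}_{\mathrm{PI}}}
\newcommand{\trel}{t_{\mathrm{rel}}}
\newcommand{\eps}{\varepsilon}
\newcommand{\nrm}[1]{\lVert #1\rVert}
\newcommand{\tri}[1]{\langle #1\rangle}
\DeclareMathOperator{\Var}{Var}
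\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\dv}{div}

\begin{document}
\title{Convergence Times, Isoperimetric Inequalities,\\ and Sharp Temperature Thresholds}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Suppose Gradient Flow minimizes a $1$-smooth function $F$ on $\R^d$ in time $T$ from every initialization in a fixed ball, and $F$ is well behaved near its minimizer and at infinity. We determine, up to a constant factor, how large $\beta$ must be to guarantee a good Poincar\'e Inequality for $\mu_\beta\propto e^{-\beta F}$. The threshold is $\Theta(de^{T})$ in general and $\Theta(dT^{1+2/\alpha})$ if the Hessian is $\alpha$-H\"older. It remains $\Theta(dT^3)$ if derivatives of all higher orders are bounded too. Above the threshold the Langevin Diffusion has relaxation time $O(T)$. Below it, the relaxation time can be exponential in $d$.

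We also construct a single function with one critical point, which Gradient Descent minimizes from everywhere in $O(\log^2 d)$ steps plus terms logarithmic in the accuracy and the initial distance, and whose Poincar\'e constant is $e^{\Omega(d)}$ at every polynomially bounded $\beta$. Thus the conjecture of Chen and Sridharan that optimizability implies isoperimetry fails in its polynomial form for smooth functions. With a H\"older Hessian it holds, without their regularity assumption on a Lyapunov potential.
\end{abstract}

\tableofcontents

\section{Introduction}

A basic way to sample from a Gibbs measure $\mu_\beta\propto e^{-\beta F}$ on $\R^d$ is to add noise to Gradient Flow (GF) or Gradient Descent (GD). In continuous time this gives the \emph{Langevin Diffusion}
\begin{equation}\label{eq:sde}
\dd w(t)=-\nabla F(w(t))\,\dd t+\sqrt{2/\beta}\,\dd B(t).
\end{equation}
Its rate of convergence to $\mu_\beta$ is governed by a \emph{Poincar\'e Inequality} (PI). At $\beta=\infty$ the process is GF, so one expects fast optimization to give fast sampling at low temperature.

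\citet[Conjecture 1]{CS} conjectured that if GD optimizes $F$ from every initialization, then $\mu_\beta$ satisfies a PI for appropriate $\beta$ and can be sampled efficiently. Their Theorem 3.1 proves this for $\beta\ge\Omega(d)$, under assumptions near the minimizers and at infinity, when optimizability is certified by a \emph{Lyapunov potential}. This is a function $\Phi$ with controlled Hessian such that
\begin{equation}\label{eq:lyap}
\tri{\nabla\Phi(w),\nabla F(w)}\ge g(F(w)),
\end{equation}
where $g$ is non-decreasing and positive on $(0,\infty)$. The notation $\Omega(d)$ hides the size of $\nabla^2\Phi$ relative to $g$. The converse Lyapunov theorem of \citet{DKLSS} produces $\Phi$ from a convergence rate, but it gives no bound on $\nabla^2\Phi$. So these results do not say what the speed of optimization, on its own, implies about sampling.

\subsection{Overview of Results}

\paragraph{Sharp Thresholds:} We answer the following question.
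\begin{question}
If GF minimizes $F$ in time $T$ from all initializations, how large must $\beta$ be for \eqref{eq:sde} to relax in time $O(T)$?
\end{question}
We normalize $\nrm{\nabla^2F}\le1$ and require good behavior near the minimizer and at infinity, with universal constants (Definition~\ref{def:class}). The answer then depends on the regularity of the Hessian.
\begin{center}
\begin{tabular}{lll}
\toprule
Regularity of $F$ & Threshold for $\beta$ & Statement\\
\midrule
Lipschitz gradient & $\Theta(d\,e^{T})$ & Theorem~\ref{thm:exp}\\
$\alpha$-H\"older Hessian, $0<\alpha\le1$ & $\Theta(d\,T^{1+2/\alpha})$ & Theorem~\ref{thm:holder}\\
All derivatives of order $\ge2$ bounded & $\Theta(d\,T^{3})$ & Theorem~\ref{thm:holder}\\
\bottomrule
\end{tabular}
\end{center}
In each row the bounds match up to a factor independent of $d$ and $T$. In particular, the coefficient of $T$ in the exponent is exactly $1$. Across this constant-factor window, the worst-case relaxation time changes by a factor $e^{\Omega(d)}$.

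\paragraph{One Function for All Polynomial $\beta$:} Theorem~\ref{thm:all} gives a single $F$ that GD minimizes in about $T$ steps, and whose relaxation time is $e^{\Omega(d)}$ for \emph{every} $0<\beta\le de^{cT}$. The diffusion is trapped from a large open set of initializations, even when its noise is exponentially small in $T$. Taking $T=\log^2d$ rules out every polynomial choice of $\beta$.

\paragraph{Significance and Scope:} The results show how far the theorem of \citet{CS} can be improved. For smooth $F$, replacing its hypothesis on $\nabla^2\Phi$ by the actual convergence time costs a factor of order $e^T$. With a H\"older Hessian the cost is an exactly known power of $T$. We do not contradict that theorem, whose constants may depend on $F$. Our lower bounds concern isoperimetry and the Langevin Diffusion. They do not apply to all sampling algorithms, since for large $\beta$ one can optimize first and then sample locally.

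\paragraph{Technical Approach:} The exponential lower bound uses a wall with a pinhole, which GF passes through and the diffusion misses. The polynomial lower bounds use an explicit cubic polynomial that has no critical points but traps the diffusion. For the upper bounds we replace $\nabla\Phi$ by a vector field built from regularized Newton steps.

\subsection{Related Works}
\begin{itemize}
\item Besides \citet{CS}, \citet{ChewiStromme} and \citet{GHS} prove low-temperature functional inequalities under global or local Polyak-\L ojasiewicz conditions. \citet{LE} and \citet{Capel} treat strict saddle landscapes on manifolds, for $\beta$ polynomial in the dimension and the landscape parameters. These works assume pointwise inequalities on the gradient. Their thresholds are sufficient conditions and are not expressed through a convergence time.
\item Entropic barriers are classical \citep{Zwanzig}. They give lower bounds for tensor PCA \citep{BGJ} and for unimodal posteriors \citep{BMNW}. The latter is the closest earlier lower bound we know. It places a barrier at distance $\Theta(1)$ from the mode when the sample size, which plays the role of $\beta$, is proportional to $d$. We determine how large $\beta/d$ can be with such a barrier still present, given that GF is fast. \citet{HZ} prove query lower bounds for general smooth potentials, without optimizability.
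\item \citet{Du} show that noise can speed up GD exponentially near saddle points. Theorem~\ref{thm:all} is a separation in the opposite direction, on a function with no saddle points.
\item Our Lemma~\ref{lem:field} combines the vector field criterion of \citet[Lemma 1]{ZLC} with the local-to-global argument of \citet{BBCG}, as used by \citet{CS}. Proposition 2 of \citet{ZLC} shows that $\beta\gtrsim d/\gamma^2$ suffices to leave a region where $\nrm{\nabla F}\ge\gamma$. Our upper bound for Lipschitz gradients is that argument together with a short estimate of $\gamma$. For H\"older Hessians we need a different vector field. Its analysis uses two classical tools, the Levenberg-Marquardt step and the Lyapunov-Perron method.
\end{itemize}

\section{Preliminaries and Technical Background}

\subsection{Isoperimetric Inequalities}
A probability measure $\mu$ satisfies a $(K,\delta)$-\emph{Weak Poincar\'e Inequality} (WPI) if, for all bounded locally Lipschitz $\psi$,
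\[
\Var_\mu(\psi)\le K\int\nrm{\nabla\psi}^2\dd\mu+\delta\osc(\psi)^2,\qquad \osc(\psi)=\sup\psi-\inf\psi.
\]
The case $\delta=0$ is a PI, and it extends to unbounded $\psi$ by truncation. The least such $K$ is $\CPI(\mu)$. The \emph{relaxation time}, or inverse spectral gap, of \eqref{eq:sde} is
\[
\trel(F,\beta)=\beta\,\CPI(\mu_\beta).
\]
It is measured in the same units as the running time of GF. The Log-Sobolev constant is at least $\CPI$, so our lower bounds apply to it too. See \citet{BGL} for background.

\subsection{The Role of the Convergence Time}
Balls $\ball(w,r)$ are closed, and norms of derivatives are operator norms. Fix a sufficiently small universal constant $m\in(0,1)$.

\begin{definition}[Optimizability in time $T$]\label{def:class}
The class $\cF(T)$ consists of all $F\in C^\infty(\R^d)$ with a minimizer $\ws$, $F(\ws)=0$, such that:
\begin{itemize}
\item[\textup{(A1)}] $\nrm{\nabla^2F}\le1$ on $\R^d$, and $\nabla^2F\succeq mI$ on $\ball(\ws,1)$;
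\item[\textup{(A2)}] $\tri{\nabla F(w),w-\ws}\ge m\nrm{w-\ws}^2$ whenever $\nrm{w-\ws}\ge20$;
\item[\textup{(A3)}] every GF trajectory started in $\ball(\ws,20)$ meets $\ball(\ws,1/2)$ by time $T$.
\end{itemize}
For $\alpha\in(0,1]$, the subclass $\cF_\alpha(T)$ also requires $\nrm{\nabla^2F(w)-\nabla^2F(w')}\le\nrm{w-w'}^\alpha$ for all $w,w'$.
\end{definition}

Such an $F$ has exactly one critical point. After time $T$, the trajectories in (A3) converge to it at rate $e^{-mt}$. Condition \eqref{eq:lyap} holds with $\Phi=F$ and $g(x)=\inf\{\nrm{\nabla F(w)}^2:F(w)\ge x\}$. The local and tail assumptions of \citet{CS} hold with universal constants. In particular, by the inequality of \citet{BL} for strongly log-concave measures on convex sets,
\begin{equation}\label{eq:local}
\text{the restriction of $\mu_\beta$ to $\ball(\ws,1)$ satisfies a PI with constant }1/(m\beta).
\end{equation}

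\textbf{Convention.} In statements about these classes, $d\ge6$ and $T$ exceeds a large constant, in particular $T\ge1/m$. The positive constants $c,C$ may change from line to line. They depend only on $\alpha$, where it appears.

\section{Connecting Convergence Time and Temperature}

\subsection{Main Results: Lipschitz Gradients}

\begin{theorem}[The threshold is $de^T$]\label{thm:exp}\leavevmode
\begin{enumerate}
\item For every $\beta\in[50d,\,cde^T]$ there is $F\in\cF(T)$ with $\trel(F,\beta)\ge ce^{cd}$.
\item For every $F\in\cF(T)$ and every $\beta\ge Cde^T$, we have $\trel(F,\beta)\le C$.
\end{enumerate}
\end{theorem}

The function in part 1 depends on $\beta$. With a smaller constant in the exponent, one function serves for all $\beta$.

\begin{theorem}[One function for all temperatures]\label{thm:all}
Write $w=(z,y)\in\R\times\R^{d-1}$. There is $F\in\cF(T)$, with $\ws=(-4,0)$, such that:
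\begin{enumerate}
\item For every $w_0\in\R^d$ and $\delta\in(0,1)$, GD with step size $1$ started at $w_0$ reaches $\{F\le\delta\}$ within $C\big(T+\log(1+\nrm{w_0-\ws})+\log(1/\delta)\big)$ steps.
\item For every $0<\beta\le de^{cT}$, we have $\trel(F,\beta)\ge ce^{cd}$.
\item For every such $\beta$ and every initialization with $\min\{z,\nrm y\}\ge2\sqrt{d/\beta}$, the diffusion \eqref{eq:sde} reaches $\{z\le0\}$ by time $t$ with probability at most $C(1+t)e^{-cd}$.
\end{enumerate}
\end{theorem}

\subsection{Main Results: H\"older Hessians and Higher Regularity}

\begin{theorem}[The threshold is $dT^{1+2/\alpha}$]\label{thm:holder}
Let $\alpha\in(0,1]$.
\begin{enumerate}
\item For every $\beta\in[Cd,\,cdT^{1+2/\alpha}]$ there is $F\in\cF_\alpha(T)$ with
\[
\trel(F,\beta)\ge c\,(\beta/d)^{\alpha/(2+\alpha)}e^{cd}.
\]
At the upper end of the range this is $cTe^{cd}$. If $\alpha=1$, then $F$ also satisfies $\nrm{\nabla^kF}\le C_k$ for all $k\ge2$, where $C_k$ depends only on $k$.
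\item For every $F\in\cF_\alpha(T)$ and every $\beta\ge CdT^{1+2/\alpha}$, we have $\trel(F,\beta)\le14T$.
\end{enumerate}
\end{theorem}

Part 2 follows from a general statement. It allows GF to fail on part of the space, and it needs no Lyapunov potential, tail condition or bound on the Hessian.

\begin{theorem}[A WPI from the behavior of trajectories]\label{thm:wpi}
Let $F\in C^2(\R^d)$ with $e^{-\beta F}$ integrable. Let $T,\ell>0$ satisfy
\[
\nrm{\nabla^2F(w)-\nabla^2F(w')}\le\frac1{2T}\qquad\text{whenever }\nrm{w-w'}\le\ell.
\]
Let $Z$ be the closed set of points $w$ such that some GF trajectory stays in $\ball(w,2\ell)$ for time $T$. Suppose the restriction of $\mu_\beta$ to a set $U$ satisfies a PI with constant $K_U$. If $\beta\ge408\,dT/\ell^2$, then $\mu_\beta$ satisfies a
\[
\big(2K_U+6T/\beta,\ 2\mu_\beta(Z\setminus U)\big)\text{-WPI}.
\]
\end{theorem}

\section{Examples and Applications}

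\begin{example}[No polynomial $\beta$ suffices]
Take $T=\log^2d$ in Theorem~\ref{thm:all}. From any initialization at polynomial distance, GD reaches inverse polynomial accuracy in $O(\log^2d)$ steps. Yet $\CPI(\mu_\beta)\ge e^{\Omega(d)}$ for all $0<\beta\le d^{\,c\log d}$. In contrast, every $F\in\cF_1(\log^2d)$ has relaxation time $O(\log^2d)$ once $\beta\ge Cd\log^6d$.
\end{example}

The construction also shows directly that a well-conditioned Lyapunov potential is not necessary for GD to be fast.

\begin{corollary}[Of the proof]\label{cor:lyap}
There is $F\in\cF(T)$ satisfying part 1 of Theorem~\ref{thm:all} such that every $\Phi\in C^2$ satisfying \eqref{eq:lyap} has $\sup_{\ball(\ws,20)}\nrm{\nabla^2\Phi}\ge c\,g(1)\,e^T$.
\end{corollary}

\begin{remark}[Weak Poincar\'e Inequalities]
Theorem 3.2 of \citet{CS} gives a WPI with error $O(\mu_\beta(\mathcal S))$, where $\mathcal S$ is the set on which optimizability fails. In our examples $\mathcal S$ is empty, so such a WPI is a PI. The same lower bounds therefore apply to that theorem.
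\end{remark}

\section{High-Level Proof Ideas}
This section is informal. Full proofs are in Appendices~\ref{app:lower} and~\ref{app:upper}.

\paragraph{The Scaling:} A feature of $F$ with width $\ell$ and curvature $\lambda$ has height $\lambda\ell^2$. Changing the width of a region by a constant factor changes its entropy by order $d$. So the feature can act as an entropic trap when $\beta\approx d/(\lambda\ell^2)$. The surrounding slope must be at most about $\lambda\ell$, and this slows GF down.

With a Lipschitz gradient we can take $\lambda\approx1$. GF then needs time $\log(1/\ell)$ to approach the feature and the same time to leave, so $\ell\approx e^{-T/2}$. With a H\"older Hessian we have $\lambda\approx\ell^\alpha$. GF then needs time $1/\lambda$, so $\ell\approx T^{-1/\alpha}$. These values give the two thresholds.

\paragraph{Proving the Lower Bounds:} We place a low wall across the $z$-axis and leave a hole around $y=0$. GF contracts $y$ and passes through the hole. The diffusion keeps $\nrm y\gtrsim\sqrt{d/\beta}$ and misses it. Shrinking a wall makes its high-order derivatives large. To keep them bounded we use a cubic polynomial as the trap instead, since $\eps^3P(w/\eps)$ has bounded coefficients when $P$ is cubic.

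\paragraph{Proving the Upper Bounds:} We look for a bounded vector field that correlates with $\nabla F$ and has small divergence. The normalized gradient varies too quickly in directions of large curvature. We damp those directions with $(I+T^2(\nabla^2F)^2)^{-1}$. Where the damped gradient is small, a regularized Newton step finds a point with small gradient. Near that point some trajectory lingers for time $T$.

\appendix

\paragraph{Notation.} We write $x_+=\max\{x,0\}$. Integrals with no measure displayed are against $\mu_\beta$. By Cauchy-Schwarz,
\begin{equation}\label{eq:var}
\mu_\beta(f\ne0)\le\tfrac12\quad\Longrightarrow\quad\Var_{\mu_\beta}(f)\ge\tfrac12\int f^2.
\end{equation}
Our building blocks are fixed smooth functions of one or two coordinates and of the squared norm of the remaining ones. By the chain rule, the bounds on their derivatives do not depend on $d$.

\section{Proofs of the Lower Bounds}\label{app:lower}

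\subsection{A Wall with a Pinhole}
In this subsection and the next, $w=(z,y)\in\R\times\R^n$, where $n=d-1$. Put $s=\nrm y$ and $j=(n-2)/2$, so $d/4\le j\le d/2$.

\begin{lemma}\label{lem:pinhole}
Let $F\in C^2$ depend only on $(z,s)$, with $\nrm{\nabla^2F}\le1$. Suppose that for some $z_0\in\R$ and $a,r>0$,
\[
\partial_zF\le-ar\quad\text{on }\{z_0\le z\le z_0+r/2,\ s\ge r\}.
\]
Suppose also that $j/64\le\beta r^2\le j/4$ and $\mu_\beta(z>z_0)\le1/2$. Then $\trel(F,\beta)\ge ce^{cd}$. Moreover, from any point with $z\ge z_0+r/2$ and $s\ge2r$, the diffusion reaches $\{z\le z_0\}$ by time $t$ with probability at most $C(1+t)e^{-cd}$. Here $c,C$ depend only on $a$.
\end{lemma}

\begin{proof}
Translate so that $z_0=0$. By symmetry $\nabla_yF(z,0)=0$, and hence $|\partial_sF|\le s$.

\emph{Step a: The relaxation time.} Let $f=f_1(z)f_2(s)$. Here $f_1$ rises linearly from $0$ to $1$ on $[0,r/8]$, $f_2$ does so on $[r,5r/4]$, and both are constant on either side.

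Fix $y$ with $s\ge r$. Shifting $z$ from $[0,r/8]$ to $[3r/8,r/2]$, where $f_1=1$, multiplies the density by at least $e^{3a\beta r^2/8}$. Therefore
\[
\int(\partial_zf)^2\le64r^{-2}e^{-3a\beta r^2/8}\int f^2.
\]
Now fix $z$. On $[r,2r]$, the radial density $s^{n-1}e^{-\beta F}$ has logarithmic derivative at least
\[
\frac{n-1}{2r}-2\beta r\ge\frac{n-1-j}{2r}=\frac n{4r}.
\]
Shifting $s$ from $[r,5r/4]$ to $[7r/4,2r]$ gives
\[
\int\nrm{\nabla_yf}^2\le16r^{-2}e^{-3n/16}\int f^2.
\]
By \eqref{eq:var}, $\CPI(\mu_\beta)\ge cr^2e^{cd}$. Multiplying by $\beta$ proves the first claim.

\emph{Step b: The hitting time.} Let $\cG=\beta^{-1}\Delta-\tri{\nabla F,\nabla}$ be the generator. On $\mathcal D=\{z>0,\ s>r\}$ define $h_1=e^{-\beta arz}$ and $h_2=(r/s)^j$. The hypothesis and the Hessian bound give $ar+\partial_zF\le(z-r/2)_+$ on $\mathcal D$. Thus
\[
\cG h_1=\beta ar(ar+\partial_zF)h_1\le\beta ar(z-r/2)_+e^{-\beta arz}\le e^{-a\beta r^2/2}.
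\]
Since $\Delta h_2=-j^2h_2/s^2$, we also have
\[
\cG h_2\le j\Big(1-\frac j{\beta s^2}\Big)h_2\le j2^{-j}.
\]
For the last inequality, the bracket is non-positive when $s\le2r$, and $h_2\le2^{-j}$ otherwise.

The positive function $h_1+h_2$ is at least $1$ on $\partial\mathcal D$. At the initialization it is at most $e^{-a\beta r^2/2}+2^{-j}$. By Dynkin's formula, the probability of leaving $\mathcal D$ by time $t$ is at most $(1+t)(e^{-a\beta r^2/2}+j2^{-j})$.
\end{proof}

\subsection{Proofs of Theorem~\ref{thm:exp} (Part 1), Theorem~\ref{thm:all} and Corollary~\ref{cor:lyap}}

\paragraph{Part 1: The construction.}
Fix a smooth non-decreasing $\theta$ with $\theta=0$ on $(-\infty,1/2]$ and $\theta=1$ on $[1,\infty)$. Fix a smooth $\kappa\ge0$, supported in $(-1,1)$, with $\kappa'\le-2$ on $[0,1/2]$. The wall is
\[
W(z,y)=\kappa(z)\theta(\nrm y).
\]
Choose a universal $a\in(0,1)$ so small that, with $A=a\sup|\kappa'|$,
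\[
a\sup\nrm{\nabla^2W}\le\tfrac12,\qquad 20A\le\tfrac18,\qquad 128A^2\le a/6.
\]

Let $0<r\le1/20$. Define $p$ by $p(-4)=0$, where $p'$ is the convolution of
\[
z\mapsto\min\{z+4,\ ar+(|z|-2r)_+\}
\]
with an even smooth probability density supported in $[-r,r]$. Then $|p''|\le1$, and
\begin{equation}\label{eq:p}
\begin{gathered}
p'=z+4\ \text{ on }(-\infty,-3],\qquad p'\ge\tfrac12\ \text{ on }[-3,-1],\qquad p'=ar\ \text{ on }[-r,r],\\
ar+(|z|-2r)_+\le p'\le ar+|z|\ \text{ on }[-1,\infty).
\end{gathered}
\end{equation}
The lower bound in the second line is Jensen's inequality. Let $q$ be smooth, with $q(s)=s^2/4$ on $[0,r]$, $\frac12\le q''\le1$, and $q''=1$ on $[2r,\infty)$. Then $\max\{s/2,s-r\}\le q'(s)\le s$.

With $r_i=4^ir$, define
\begin{align*}
F_{\rm one}(z,y)&=p(z)+q(s)+ar^2W(z/r,\,y/r),\\
F_{\rm all}(z,y)&=\frac a6\,p(z)+\frac{s^2}4+\sum_{i\ge0}ar_i^2\,W(z/r_i-4,\,y/r_i).
\end{align*}
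The wall of $F_{\rm one}$ lies in the slab $|z|<r$. Those of $F_{\rm all}$ lie in the disjoint slabs $3r_i<z<5r_i$. Both functions are smooth and non-negative, and vanish at $\ws=(-4,0)$. Write $b\in\{1,a/6\}$ for the coefficient of $p$.

We record two facts about both functions. First, $\partial_sF\ge s/2$, because $\kappa\theta'\ge0$. Second, wherever a wall of scale $\rho$ (that is, $r$ or $r_i$) has non-zero gradient,
\begin{equation}\label{eq:active}
\rho\le2s\qquad\text{and}\qquad|z|<5\rho\le10s.
\end{equation}

\paragraph{Part 2: Conditions (A1) and (A2).}
For $F_{\rm all}$, the first two terms together have Hessian norm at most $1/2$, and so does the sum of the walls.

For $F_{\rm one}$, recall that $p''=0$ on $[-r,r]$. On $\{|z|\le r,\ s\le r\}$ the Hessian norm is therefore at most $\frac12+\frac12$. Elsewhere, $F_{\rm one}$ is locally a function of $z$ plus $q(s)$. Its Hessian is then block diagonal, and each block has norm at most $1$.

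On $\ball(\ws,1)$, both Hessians are at least $\min\{b,1/2\}I$. This proves (A1).

By \eqref{eq:p}, $(z+4)p'(z)\ge(z+4)^2/2-41$ for all $z$. Indeed, the left side is non-negative on $[-4,5]$ and at least $(z+4)^2/2$ elsewhere. By \eqref{eq:active}, the walls contribute to $(z+4)\partial_zF$ at least
\[
-2As(10s+4)\ge-20As^2-s^2/8-128A^2\ge-s^2/4-b.
\]
Adding $s\,\partial_sF\ge s^2/2$ gives
\[
\tri{\nabla F,w-\ws}\ge b\big(\nrm{w-\ws}^2/4-42\big).
\]
This is at least $b\nrm{w-\ws}^2/8$ when $\nrm{w-\ws}\ge20$. So (A2) holds for $m\le a/48$. In particular, GF does not leave $\ball(\ws,20)$.

\paragraph{Part 3: The convergence time.}
Consider GF for $F_{\rm one}$, started in $\ball(\ws,20)$. Since $\dot s\le-\max\{s/2,s-r\}$, we have $s\le r/2$ after time $\log(1/r)+C$.

Meanwhile $\dot z=-p'(z)$ as long as $z\ge r$, whatever the value of $y$. By \eqref{eq:p}, $\int_r^{16}\dd z/p'\le\log(1/r)+C$, and the half-space $\{z\le r\}$ is forward invariant. So from time $\log(1/r)+C$ onward, both $s\le r/2$ and $z\le r$ hold.

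The wall vanishes on $\{s\le r/2\}$, so from then on $\dot z=-p'(z)$. Reaching $z\le-1$ takes time at most $\int_{-1}^r\dd z/p'\le\log(1/r)+C$. After a further constant time, $|z+4|\le1/4$. Hence
\begin{equation}\label{eq:timeone}
F_{\rm one}\in\cF\big(2\log(1/r)+C\big).
\end{equation}

For $F_{\rm all}$ we have $\dot s\le-s/2$, so $s\le r/2$ after time $2\log(1/r)+C$. All walls vanish there, and $\dot z=-bp'(z)$. The same integrals give
\begin{equation}\label{eq:timeall}
F_{\rm all}\in\cF\big(C\log(1/r)\big).
\end{equation}

Now run GD with step size $1$ on either function, and let $R=\max\{20,\nrm{w_0-\ws}\}$. Since $s/2\le\partial_sF\le s$, each step at least halves $s$. For fixed $y$ with $s\le R$, the update $z\mapsto z-\partial_zF$ is non-decreasing. By \eqref{eq:active} it moves both endpoints of $[-10R,10R]$ inward, so it preserves this interval.

After $C\log(R/r)$ steps we have $s\le r/2$, and the update becomes $z\mapsto z-bp'(z)$. Its iterates move monotonically toward $-4$. On $[-1,\infty)$ each step decreases $z$ by at least $c(r+|z|)$, so at most $C\log(R/r)$ steps are spent there. At most $C$ steps are spent in $[-3,-1]$. On $(-\infty,-3]$, each step multiplies $z+4$ by $1-b$. Since $F\le\nrm{w-\ws}^2/2$, GD reaches $\{F\le\delta\}$ within
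\begin{equation}\label{eq:gd}
C\big(\log(R/r)+\log(1/\delta)\big)\text{ steps}.
\end{equation}

\paragraph{Part 4: Applying Lemma~\ref{lem:pinhole}.}
By \eqref{eq:p}, $p\ge1$ on $[-1,\infty)$. For $z\ge0$ it follows that
\[
p(z)\ge1+\tfrac12(z-2r)_+^2\ge\tfrac12(z-2r)^2=p(-4+2r-z).
\]
So the reflection $z\mapsto-4+2r-z$ maps $\{z\ge0\}$ onto a disjoint half-space without increasing $F$. Hence $\mu_\beta(z\ge0)\le1/2$ for both functions and all $\beta>0$.

For $F_{\rm one}$, we have $\partial_zF\le ar-2ar=-ar$ on $\{0\le z\le r/2,\ s\ge r\}$. Given $\beta\ge50d$, choose $r^2=j/(4\beta)$, so that $r\le1/20$. Lemma~\ref{lem:pinhole} gives $\trel\ge ce^{cd}$. By \eqref{eq:timeone}, $F_{\rm one}\in\cF(T)$ as soon as $4\beta/j\le e^{T-C}$. This proves part 1 of Theorem~\ref{thm:exp}.

For $F_{\rm all}$, take $r=e^{-c_1T}$, with $c_1$ so small that \eqref{eq:timeall} gives $F_{\rm all}\in\cF(T)$. Part 1 of Theorem~\ref{thm:all} is then \eqref{eq:gd}. On the $i$-th slab, $bp'\le6br_i=ar_i$. Hence
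\[
\partial_zF\le-ar_i\quad\text{on }\{4r_i\le z\le4.5r_i,\ s\ge r_i\}.
\]
Let $\beta\le j/(4r^2)$; this covers all $\beta\le de^{c_1T}$ when $T$ is large. Take the largest $i$ with $\beta r_i^2\le j/4$. Then $\beta r_i^2\ge j/64$ and $4.5r_i\le2\sqrt{d/\beta}$. Lemma~\ref{lem:pinhole}, at scale $r_i$ and with $z_0=4r_i$, gives parts 2 and 3.

Finally, take $F_{\rm one}$ with $2\log(1/r)+C=T$, and fix $y$ with $\nrm y=r$. There is $z_1\in(-r,0)$ with $\partial_zF(z_1,\pm y)=0$. At these two points $F\ge1$ and $\nabla F=(0,\pm y/2)$. Adding the two instances of \eqref{eq:lyap} gives
\[
2g(1)\le\tri{\nabla\Phi(z_1,y)-\nabla\Phi(z_1,-y),(0,y/2)}\le r^2\sup_{\ball(\ws,20)}\nrm{\nabla^2\Phi}.
\]
Together with \eqref{eq:gd}, this proves Corollary~\ref{cor:lyap}. \qed

\subsection{Proof of Theorem~\ref{thm:holder} (Part 1)}
Now write $w=(z,x,y)\in\R\times\R\times\R^{d-2}$.

\paragraph{Part 1: A cubic trap with no critical points.}
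Let
\[
P(z,x,y)=\frac{z^3}3+zx^2-5z-6x+(14+z+6x)\nrm y^2.
\]
Its derivatives are
\[
\partial_zP=\nrm w^2-5,\qquad\partial_xP=2zx-6+6\nrm y^2,\qquad\nabla_yP=2(14+z+6x)y.
\]
At a critical point we would have $\nrm w^2=5$. Then $|z+6x|\le\sqrt{185}<14$, which forces $y=0$. But then $\partial_xP\le z^2+x^2-6=-1$. So $P$ has no critical points. Since $\nrm{\nabla P}$ is a fixed function of $(z,x,\nrm y)$, compactness gives $\nrm{\nabla P}\ge c$ on $\ball(0,3)$, uniformly in $d$.

Regard $P$ as a function of $(z,x,\tau)$, where $\tau=\nrm y^2$, and define the free energy
\[
\Psi(z,x,\tau)=P-16\log\tau.
\]
At $u_0=(2,0,1)$ we have
\[
\nabla\Psi(u_0)=0,\qquad\nabla^2\Psi(u_0)=\begin{pmatrix}4&0&1\\0&4&6\\1&6&16\end{pmatrix}.
\]
The leading principal minors are $4$, $16$ and $108$. So $u_0$ is a strict local minimum of $\Psi$.

\paragraph{Part 2: Interpolating without creating critical points.}
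Let $\eta:\R\to[0,1]$ be smooth, even, non-increasing on $[0,\infty)$, equal to $1$ on $[-1/2,1/2]$, and supported in $(-1,1)$. Put $\chi(w)=\eta(z)\eta(\nrm{(x,y)})$. It is supported in the cylinder $\mathcal C=\{|z|\le1,\ \nrm{(x,y)}\le1\}$, and $z\,\partial_z\chi\le0$. Consequently, if $z(G_1-G_0)\le0$ on the support of $\partial_z\chi$, then
\begin{equation}\label{eq:glue}
\partial_z\big(\chi G_1+(1-\chi)G_0\big)\ge\chi\,\partial_zG_1+(1-\chi)\,\partial_zG_0.
\end{equation}
The same holds with $\chi(w/10)$ in place of $\chi$.

\emph{Step a: Adjusting the growth.} Set $P_1=P$. For $\alpha<1$ set
\[
P_\alpha(w)=\chi(w/10)P(w)+\big(1-\chi(w/10)\big)Kz(1+\nrm w^2)^{(1+\alpha)/2}.
\]
On the support of $\partial_z[\chi(w/10)]$ we have $|z|\ge5$ and $|P|\le C$. So \eqref{eq:glue} applies for a large universal $K$. For every $\alpha\in(0,1]$, we obtain $P_\alpha=P$ on $\ball(0,5)$, and $\partial_zP_\alpha\ge c\nrm w^{1+\alpha}$ for $\nrm w\ge3$. Direct differentiation gives $\nrm{\nabla^kP_\alpha}\le C(1+\nrm w)^{2+\alpha-k}$ for $0\le k\le3$, with $C$ universal.

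For $0<\eps\le1/10$, let $G(w)=\eps^{2+\alpha}P_\alpha(w/\eps)$. Then
\begin{equation}\label{eq:G}
\begin{gathered}
\nrm{\nabla^kG}\le C(\eps+\nrm w)^{2+\alpha-k}\quad(0\le k\le3),\qquad\nrm{\nabla G}\ge c(\eps+\nrm w)^{1+\alpha},\\
\partial_zG\ge c\quad\text{for }\nrm w\ge1/2.
\end{gathered}
\end{equation}
The Hessian of $G$ is $\alpha$-H\"older with a universal constant. To see this, let $h=\nrm{w-w'}$. If $h\ge(\eps+\nrm w)/2$, use the bound for $k=2$ at both points. Otherwise $\eps+\nrm{\cdot}\ge h$ along the segment from $w$ to $w'$, and the bound for $k=3$ gives $Ch^{\alpha-1}\cdot h$.

\emph{Step b: Inserting the trap into a quadratic.} Let $\ws=(-10,0,0)$ and
\[
Q(w)=\tfrac12\nrm{w-\ws}^2=50+10z+\tfrac12\nrm w^2.
\]
Choose a universal $\sigma>0$ with $\sigma|G|\le1$ on $\mathcal C$, and define
\[
F=m\big[\chi\,(50+\sigma G)+(1-\chi)Q\big].
\]
Outside $\mathcal C$ we have $F=mQ$. This gives (A2) and the strong convexity in (A1). By Step a, the norm and the H\"older constant of $\nabla^2F$ are at most $1$ when $m$ is small.

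If $\alpha=1$, then
\[
G=z^3/3+zx^2-\eps^2(5z+6x)+(14\eps+z+6x)\nrm y^2.
\]
Its coefficients are bounded uniformly in $\eps$, so $\nrm{\nabla^kF}\le C_k$ for all $k\ge2$.

On the support of $\partial_z\chi$ we have $10|z|\ge5$ and $\big|\sigma G-\nrm w^2/2\big|\le2$. So $50+\sigma G-Q$ has the sign of $-z$, and \eqref{eq:glue} applies. With \eqref{eq:G}, it gives $\partial_zF\ge c$ on $\mathcal C\setminus\ball(0,1/2)$. Therefore
\begin{equation}\label{eq:far}
\nrm{\nabla F}\ge c\quad\text{outside }\ball(0,1/2)\cup\ball(\ws,1/2).
\end{equation}

\paragraph{Part 3: The convergence time.}
Along GF we have $\dot F=-\nrm{\nabla F}^2$, and $0\le F\le200$ on $\ball(\ws,20)$. By \eqref{eq:far}, a trajectory started there spends total time at most $C$ outside the two small balls.

On $\ball(0,1/2)$ we have $F=m(50+\sigma G)$. By \eqref{eq:G},
\[
\nrm{\nabla F}^2\ge c(\eps+\nrm w)^{2+2\alpha}\ge c\big(\eps^{2+\alpha}+|F-50m|\big)^{1+\alpha/(2+\alpha)}.
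\]
Use the decreasing quantity $F-50m$ as the variable of integration. The total time spent in $\ball(0,1/2)$ is then at most
\[
C\int_\R\big(\eps^{2+\alpha}+|e|\big)^{-1-\alpha/(2+\alpha)}\dd e\le C\eps^{-\alpha}.
\]
Hence $F\in\cF_\alpha(C\eps^{-\alpha})$.

\paragraph{Part 4: The relaxation time.}
Let $\nu=(d-4)/2\ge d/6$, and choose $\eps$ by
\[
\beta m\sigma\eps^{2+\alpha}=\nu/16.
\]
The range $Cd\le\beta\le cdT^{1+2/\alpha}$ ensures that $\eps\le1/10$ and $F\in\cF_\alpha(T)$.

On $\ball(0,5\eps)$, consider the variable $u=(z/\eps,\,x/\eps,\,\nrm y^2/\eps^2)$. By polar coordinates in $y$, its density under $\mu_\beta$ is proportional to $u_3^{\nu}e^{-\nu P(u)/16}=e^{-\nu\Psi(u)/16}$.

Since $u_0$ is a strict local minimum, there are universal constants $0<\delta'\le\delta\le1/4$ and $\vartheta>0$ such that
\[
\Psi\ge\Psi(u_0)+2\vartheta\ \text{ if }\delta\le\nrm{u-u_0}\le2\delta,\qquad
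\Psi\le\Psi(u_0)+\vartheta\ \text{ if }\nrm{u-u_0}\le\delta'.
\]
Let $f$ be a fixed smooth function of $u$ that equals $1$ on $\ball(u_0,\delta)$ and vanishes outside $\ball(u_0,2\delta)$. As a function of $w$, it is supported in $\ball(0,5\eps)$ and satisfies $\nrm{\nabla f}\le C/\eps$. Comparing the two regions above gives
\[
\int\nrm{\nabla f}^2\le C\eps^{-2}e^{-\nu\vartheta/16}\int f^2.
\]
Translation by $\ws$ maps $\ball(0,5\eps)$ to a disjoint ball and decreases $F$, so \eqref{eq:var} applies. We conclude that
\[
\trel(F,\beta)\ge c\beta\eps^2e^{cd}\ge c\eps^{-\alpha}e^{cd}\ge c(\beta/d)^{\alpha/(2+\alpha)}e^{cd}.
\]
This proves part 1 of Theorem~\ref{thm:holder}. \qed

\section{Proofs of the Upper Bounds}\label{app:upper}

\subsection{From a Vector Field to a WPI}

\begin{lemma}\label{lem:field}
Let $D,\gamma>0$. Let $v$ be a locally Lipschitz vector field with $\nrm v\le1$, $\tri{v,\nabla F}\ge0$, and $\dv v\le D$ almost everywhere. Suppose $\tri{v,\nabla F}\ge\gamma$ outside a set $Z$, and the restriction of $\mu_\beta$ to $U$ satisfies a PI with constant $K_U$. If $\beta\ge4D/\gamma$, then $\mu_\beta$ satisfies a $\big(2K_U+8(\beta\gamma)^{-2},\,2\mu_\beta(Z\setminus U)\big)$-WPI.
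\end{lemma}

\begin{proof}
Let $\psi$ be bounded and locally Lipschitz, with $\int\nrm{\nabla\psi}^2<\infty$. Let $f$ be $\psi$ minus its $\mu_\beta$-average over $U$. Integration by parts gives
\begin{align*}
\beta\gamma\int_{Z^c}f^2\le\beta\int f^2\tri{v,\nabla F}&\le D\int f^2+2\int|f|\,\nrm{\nabla f}\\
&\le\Big(D+\frac{\beta\gamma}4\Big)\int f^2+\frac4{\beta\gamma}\int\nrm{\nabla f}^2.
\end{align*}
To justify it, insert compactly supported cutoffs that increase to $1$ and whose gradients tend uniformly to $0$. The extra term vanishes in the limit because $f^2v$ is bounded.

Divide by $\beta\gamma$, use $D\le\beta\gamma/4$, and add $\int_Zf^2$ to both sides. Rearranging gives
\[
\int f^2\le2\int_Zf^2+\frac8{(\beta\gamma)^2}\int\nrm{\nabla f}^2.
\]
Finally, $\Var_{\mu_\beta}(\psi)\le\int f^2$, while $\int_Uf^2\le K_U\int\nrm{\nabla f}^2$ and $|f|\le\osc(\psi)$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:exp} (Part 2)}
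Let $\eps=(m/2)e^{-T/2}$. We claim that $\nrm{\nabla F}\ge\eps$ outside $U=\ball(\ws,1)$.

Suppose this fails at $w$, and run GF through $w(0)=w$ both forward and backward. The Hessian bound gives $\nrm{\nabla F(w(t))}<\eps e^{|t|}$. Hence for $|t|\le T/2$,
\[
\nrm{\nabla F(w(t))}<m/2\qquad\text{and}\qquad\nrm{w(t)-w}<1/2.
\]
By (A2), the first inequality places $w(-T/2)$ in $\ball(\ws,20)$. By the second, the trajectory from that point avoids $\ball(\ws,1/2)$ for time $T$. This contradicts (A3).

The field $v=\nabla F/\sqrt{\eps^2+\nrm{\nabla F}^2}$ is $(1/\eps)$-Lipschitz. So Lemma~\ref{lem:field} applies with $Z=U$, $D=d/\eps$ and $\gamma=\eps/\sqrt2$. For $\beta\ge6d/\eps^2=24m^{-2}de^T$, it gives, together with \eqref{eq:local},
\[
\trel(F,\beta)\le\frac2m+\frac{16}{\beta\eps^2}\le\frac2m+3.
\]
This proves part 2 of Theorem~\ref{thm:exp}. \qed

\subsection{Proofs of Theorem~\ref{thm:wpi} and Theorem~\ref{thm:holder} (Part 2)}
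Replace $F$ by $w\mapsto(T/\ell^2)F(\ell w)$, and $\beta$ by $\beta\ell^2/T$. This divides Poincar\'e constants by $\ell^2$ and reduces Theorem~\ref{thm:wpi} to the case $T=\ell=1$. So assume that $\beta\ge408d$, and that the Hessian changes by at most $1/2$ over distance $1$.

\paragraph{Part 1: A small gradient forces a trajectory to linger.}
We show that if $\nrm{\nabla F(w')}\le1/2$, then some GF trajectory stays in $\ball(w',1)$ for time $1$.

Let $H=\nabla^2F(w')$. Let $\Pi_+$ and $\Pi_-$ be its spectral projections onto $[0,\infty)$ and $(-\infty,0)$. The map $E(x)=\nabla F(w'+x)-Hx$ is $\frac12$-Lipschitz on $\ball(0,1)$, so $\nrm E\le1$ there. On continuous paths $x:[0,1]\to\ball(0,1)$, define
\[
(\Gamma x)(t)=-\int_0^te^{-(t-t')H}\Pi_+E(x(t'))\,\dd t'+\int_t^1e^{-(t-t')H}\Pi_-E(x(t'))\,\dd t'.
\]
Both matrix kernels have norm at most $1$ on their ranges of integration. So $\Gamma$ maps this set of paths to itself and is a $\frac12$-contraction in the supremum norm. Its fixed point satisfies $\dot x=-Hx-E(x)=-\nabla F(w'+x)$, as required.

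\paragraph{Part 2: Local vector fields.}
Fix $\xi\in\R^d$, and now put $H=\nabla^2F(\xi)$. Define
\[
u(w)=(I+H^2)^{-1}\nabla F(w),\qquad N(w)^2=\tri{u,\nabla F}=\nrm u^2+\nrm{Hu}^2,\qquad v_\xi=\frac u{\sqrt{1+N^2}}.
\]
Then $\nrm{v_\xi}\le1$ and $\tri{v_\xi,\nabla F}=N^2/\sqrt{1+N^2}\ge0$. Let $w\in\ball(\xi,1/2)$.

\emph{Step a: The Jacobian is bounded.} We have $\nrm{(I+H^2)^{-1}H}\le1/2$ and $\nrm{\nabla^2F(w)-H}\le1/2$. So the Jacobian of $u$ has norm at most $1$. Also $\nabla(N^2)=2\nabla^2F(w)u$, which has norm at most $2\nrm{Hu}+\nrm u\le3N$. Hence the Jacobian of $v_\xi$ has norm at most
\[
1+\frac{3N^2}{2(1+N^2)^{3/2}}\le2.
\]
In particular, $\dv v_\xi(w)\le2d$.

\emph{Step b: The correlation is large outside $Z$.} Suppose $N(w)\le1/4$, and take the regularized Newton step $w'=w-Hu(w)$. The segment from $w$ to $w'$ has length at most $1/4$ and lies in $\ball(\xi,1)$. Since $\nabla F(w)=u+H^2u$,
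\[
\nrm{\nabla F(w')}\le\nrm{\nabla F(w)-H^2u}+\tfrac12\nrm{Hu}=\nrm u+\tfrac12\nrm{Hu}\le\tfrac38.
\]
By Part 1, $w\in Z$. Therefore every $w\in\ball(\xi,1/2)\setminus Z$ has $N(w)>1/4$, and so $\tri{v_\xi(w),\nabla F(w)}\ge1/17$.

\paragraph{Part 3: Averaging.}
Let $\varphi$ be the probability density proportional to $(1/2-\nrm x)_+$. Polar coordinates give $\int\nrm{\nabla\varphi(x)}\,\dd x=2(d+1)$. Define the locally Lipschitz field
\[
v(w)=\int v_\xi(w)\,\varphi(w-\xi)\,\dd\xi.
\]
It satisfies $\nrm v\le1$ and $\tri{v,\nabla F}\ge0$. Outside $Z$ it satisfies $\tri{v,\nabla F}\ge1/17$. The product rule gives
\[
\dv v\le2d+2(d+1)\le6d.
\]
Apply Lemma~\ref{lem:field} with $D=6d$ and $\gamma=1/17$. Its condition on $\beta$ is exactly $\beta\ge408d$, and $8\cdot17^2/\beta^2\le6/\beta$. Undoing the scaling proves Theorem~\ref{thm:wpi}.

\paragraph{Part 4: The class $\cF_\alpha(T)$.}
Let $F\in\cF_\alpha(T)$. Apply Theorem~\ref{thm:wpi} with $2T$ in place of $T$, with $\ell=(4T)^{-1/\alpha}\le1/4$, and with $U=\ball(\ws,1)$.

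Suppose a trajectory stays in $\ball(w,2\ell)$ for time $2T$. Its distance to $\ws$ changes by at most $4\ell\le1$. Outside $\ball(\ws,20)$, this distance decreases at rate at least $20m$ by (A2). Since $T\ge1/m$, the trajectory meets $\ball(\ws,20)$ by time $T$. By (A3), it meets $\ball(\ws,1/2)$ by time $2T$. Hence $\nrm{w-\ws}\le1/2+2\ell\le1$.

Thus $Z\subseteq U$, and the WPI is a PI. For $\beta\ge816\,dT(4T)^{2/\alpha}$, it gives, together with \eqref{eq:local},
\[
\trel(F,\beta)\le2/m+12T\le14T.
\]
This proves part 2 of Theorem~\ref{thm:holder}. \qed

\end{document}
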